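# Minimum Distance Tests of Symmetry About an Unknown Center Without Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distance from the empirical distribution function $F_n$ to its nearest reflection is a standard statistic for testing symmetry, but its null distribution depends on the sampled distribution $F$. For i.i.d. observations and the $L_q(F_n)$ and sup-norm distances, a sign-change test is given whose level is at most $\alpha$ for every symmetric $F$ and every $n\ge3$. If the statistic is perturbed by noise of order $n^{-5/8}$, the rejection probability tends to $\alpha$ uniformly over all symmetric $F$. For the Cramér–von Mises distance and continuous symmetric $F$ no noise is needed: uniformly in $F$, the $p$-value is with high probability within $O(n^{-1/7})$ of the one available when $F$ is known. In contrast, for a residual set of continuous symmetric $F$, this statistic has no limit law, and the symmetric bootstrap about the minimum distance center exceeds its nominal level along a subsequence. Applications include central symmetry in $\mathbb R^d$ and constant treatment effects in randomized experiments.

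## 1. Introduction

A distribution is symmetric when it equals one of its reflections. A natural measure of asymmetry is therefore the distance to the nearest reflection. For a distribution $G$ on the line put

$$S_G(h,y)=G(-\infty,y]-G[h-y,\infty),\qquad M_q(G)=\inf_h\|S_G(h,\cdot)\|_{q,G}. \tag{1.1}$$

Here $h/2$ is the trial center, and the norm is that of $L_q(G)$ for $1\le q<\infty$ and the supremum over all $y$ for $q=\infty$. Up to a convention at the jumps, $T(F_n)=M_2(F_n)^2$ is the statistic in the last application of Boos (1986). Boos approaches the limit law of $nT(F_n)$ through a kernel estimator $\hat F_n$. That route assumes two bounded derivatives of $F$. It also calls for $n\|\hat F_n-F_n\|_\infty\to0$, which the jumps of $F_n$ rule out when $\hat F_n$ is continuous.

The practical difficulty is that the null distribution depends on $F$. Critical values for a known center are valid but conservative. Schuster and Barker (1987) proposed resampling from $F_n$ symmetrized about an estimated center, and Arcones and Giné (1991) justified this for the sup-norm and a fixed $F$ with a suitably regular density. Henze, Klar, and Meintanis (2003), Ekström and Jammalamadaka (2007), and Inglot and Janic (2014) calibrate other statistics under moment or smoothness conditions.

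This paper calibrates (1.1) without such conditions. The obstacle is that $F(y)-F(y-h)$ need not be approximately linear in $h$, so an error of order $n^{-1/2}$ in the center can change the resampling distribution. It turns out that an error which does so can be detected by counting observations in intervals and in their mirror images. The centers that survive these comparisons all give nearly the same resampling distribution. Maximizing the $p$-value over them, by the method of Berger and Boos (1994), then gives finite-sample validity at a vanishing cost. The same comparisons of square-root counts were used for estimating location by Compton and Valiant (2025). As in Boos (1986), the basic probabilistic tool is a bound on increments of $F_n-F$ of the kind due to Sen and Ghosh (1971).

Section 2 has three theorems. Theorem 1 covers every symmetric $F$ and every $q$, using a small randomization for its lower bound on the level. Theorem 2 removes the randomization for $T$ and continuous $F$, and recovers the whole null distribution uniformly in $F$. Theorem 3 shows that limit laws and the usual bootstrap both fail for $T$ at most continuous symmetric $F$, in the sense of category. Applications are in Section 3.

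## 2. Main Results

A distribution function and its measure are denoted by the same letter. Throughout, $n\ge3$, $0<\alpha<1$, and $\lambda=(n^{-1}\log n)^{1/2}$. The letter $C$ denotes absolute constants. The conditions used are

(S) $X_1,\dots,X_n$ are i.i.d. with distribution $F$, which is symmetric about an unknown $\theta_0$.

(C) $F$ is continuous.

In proofs we take $\theta_0=0$. Let $R_\theta$ denote reflection of a measure about $\theta$, and $\tau_k$ translation by $k$. For finite measures define the metric

$$\rho(G,H)=\sup_I|G(I)^{1/2}-H(I)^{1/2}|,$$

where $I$ runs over all intervals, including points and half-lines. Then

$$|G(I)-H(I)|\le r\{2H(I)^{1/2}+r\}\quad\text{if }\rho(G,H)\le r, \tag{2.1}$$

and the triangle inequality in the plane gives

$$\rho(G_1+G_2,H_1+H_2)^2\le\rho(G_1,H_1)^2+\rho(G_2,H_2)^2. \tag{2.2}$$

In particular, symmetrizing two measures about the same point does not increase $\rho$.

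Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, and let $F_n^\theta$ be the empirical distribution of the points $\theta+\varepsilon_i(X_i-\theta)$. Let $Y,Y'$ be independent uniform variables on $[0,1]$. All of these auxiliary variables are independent of each other and of the data. Fix $q$, write $M=M_q$, and for a bandwidth $b\ge0$ put

$$p(\theta)=P^*\{M(F_n^\theta)+bY'\ge M(F_n)+bY\}, \tag{2.3}$$

where $P^*$ refers to the signs and $Y'$ only. For $b=0$ this is the ordinary sign-change $p$-value. The test rejects when $\bar p\le\alpha$, where

$$\bar p=n^{-2}+\sup_{\theta\in\Theta_n}p(\theta),\qquad \Theta_n=\{\theta:\rho(F_n,R_\theta F_n)\le3\lambda\}. \tag{2.4}$$

An empty supremum is zero. For an empirical distribution, $M$ depends only on the ordering of the pairwise sums, so the supremum involves finitely many values.

**LEMMA 1.** (a) For an i.i.d. sample from any $F$, $P\{\rho(F_n,F)>5\lambda\}\le n^{-6}$.

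(b) Let $z_1\ge\dots\ge z_n\ge0$ be fixed, and let $G$ be the empirical distribution of the $\varepsilon_iz_i$. Then $P\{\rho(G,R_0G)>3\lambda\}\le n^{-2}$.

**PROOF.** (a) By the quantile transformation we may take $F$ uniform on $(0,1)$. A binomial proportion satisfies

$$P\{|\hat p^{1/2}-p^{1/2}|>t\}\le2e^{-nt^2} \tag{2.5}$$

(Okamoto 1958). Apply this with $t=3\lambda$ to the $n(n+1)/2$ intervals $(i/n,j/n]$. Any interval lies between two such intervals, possibly empty, whose lengths differ from its own by at most $2/n$. The claim follows because $(2/n)^{1/2}\le2\lambda$ and $n(n+1)n^{-9}\le n^{-6}$.

(b) For an interval $I$, the set $I\setminus(-I)$ is an interval not containing 0. Hence $n|G(I)-G(-I)|$ is the absolute value of a sum of $m$ consecutive signs, with $m\le n\{G(I)+G(-I)\}$. By Hoeffding's inequality, all such sums are at most $3(m\log n)^{1/2}$ in absolute value, except with probability $n(n+1)n^{-9/2}\le n^{-2}$. Now divide by $n\{G(I)^{1/2}+G(-I)^{1/2}\}$. ∎

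Changing signs about a wrong center translates about half of the resample. The next lemma, which is deterministic, bounds the effect.

**LEMMA 2.** Let $F$ be symmetric about 0. Let $U,V$ be measures such that $G=U+V$ is a probability measure, and put $G'=U+\tau_kV$. If $\rho(U,F/2)$, $\rho(V,F/2)$, and $\rho(F,\tau_kF)$ are at most $r$, then

$$M(G)\le Cr,\qquad |M(G')-M(G)|\le Cr^{3/2}.$$

**PROOF.** We may assume $r\le1$. Put $\Delta_h(y)=F(y)-F(y-h)$. By symmetry $S_F(h,y)=\Delta_h(y)$, so (2.1) gives

$$|S_G(h,y)-\Delta_h(y)|\le12r. \tag{2.6}$$

Taking $h=0$ proves the first claim.

Applying $\rho(F,\tau_kF)\le r$ to half-lines shows that every half-open interval $I$ of length $|k|$ has $F(I)\le2r$. By (2.1), $U(I)$ and $V(I)$ are then within $3r^{3/2}$ of $F(I)/2$. Therefore

$$\begin{aligned}
S_{G'}(h+k,y)-S_G(h,y)&=V(-\infty,y-k]-V(-\infty,y]\\
&\quad+U[h-y,\infty)-U[h+k-y,\infty)\\
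&=\tfrac12\{\Delta_h(y-k)-\Delta_h(y)\}+O(r^{3/2}),\\[4pt]
S_{G'}(h+k,y+k)-S_G(h,y)&=U(-\infty,y+k]-U(-\infty,y]\\
&\quad+V[h-y,\infty)-V[h-k-y,\infty)\\
&=\tfrac12\{\Delta_h(y+k)-\Delta_h(y)\}+O(r^{3/2}).
\end{aligned}$$

Each term in braces compares an interval of $F$-mass $|\Delta_h(y)|$ with its translate by $\pm k$. By (2.1) it is at most $r\{2|\Delta_h(y)|^{1/2}+r\}$ in absolute value. With (2.6), this gives

$$|S_{G'}(h+k,y')-S_G(h,y)|\le Cr\{|S_G(h,y)|+r\}^{1/2},\qquad y'\in\{y,y+k\}. \tag{2.7}$$

Let $s_h=\|S_G(h,\cdot)\|_{q,G}$ and $s_h'=\|S_{G'}(h+k,\cdot)\|_{q,G'}$. Use $y'=y$ when integrating against $U$, and $y'=y+k$ when integrating against $V$. The inequalities of Minkowski and Jensen give

$$|s_h'-s_h|\le Cr(s_h+r)^{1/2}.$$

For $q=\infty$ this follows directly from (2.7). The right side is at most $s_h/2+Cr$, and $s_0\le12r$. Both infima may therefore be restricted to those $h$ with $s_h\le Cr$. For these, $|s_h'-s_h|\le Cr^{3/2}$. ∎

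**THEOREM 1.** Suppose that (S) holds and $1\le q\le\infty$.

(i) For every $b\ge0$, $P\{\bar p\le\alpha\}\le\alpha$.

(ii) With probability at least $1-n^{-6}$ over the data and the signs,

$$\sup_{\theta\in\Theta_n}|M(F_n^\theta)-M(F_n^{\theta_0})|\le C(n^{-1}\log n)^{3/4}.$$

(iii) If $0<b\le1$, then $|\bar p-p(\theta_0)|\le C\lambda^{3/2}/b$ with probability at least $1-2n^{-2}$, and

$$\alpha-C\lambda^{3/2}/b\le P\{\bar p\le\alpha\}\le\alpha. \tag{2.8}$$

**PROOF.** Given $|X_1|,\dots,|X_n|$, the variables $M(F_n)+bY$ and $M(F_n^0)+bY'$ are independent and identically distributed. Hence $P\{p(0)\le t\}\le t$ on $[0,1]$, with equality if $b>0$. Lemma 1(b) gives $P\{0\notin\Theta_n\}\le n^{-2}$. This proves (i) when $\alpha\ge n^{-2}$, and otherwise the test never rejects.

Let $U$ and $V$ be the parts of $F_n^0$ contributed by the indices with $\varepsilon_i=1$ and $\varepsilon_i=-1$. Then

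$$F_n=U+R_0V,\qquad F_n^\theta=U+\tau_{2\theta}V.$$

The variable $\varepsilon_iX_i$ has distribution $F$ and is independent of $\varepsilon_i$. The pair can be generated from one uniform variable by applying the quantile transformation separately on the two halves of $(0,1)$. Lemma 1(a) therefore shows that the event

$$E=\{\rho(U,F/2)\le5\lambda,\ \rho(V,F/2)\le5\lambda\}$$

has probability at least $1-n^{-6}$. On $E$, (2.2) gives $\rho(F_n,F)\le5\sqrt2\lambda$. Since $R_\theta F=\tau_{2\theta}F$, every $\theta\in\Theta_n$ then satisfies

$$\rho(F,\tau_{2\theta}F)\le2\rho(F_n,F)+3\lambda\le18\lambda.$$

Lemma 2 proves (ii).

By Markov's inequality, $P^*(E^c)\le n^{-3}$ except with probability $n^{-3}$. The distribution function of $bY'$ has Lipschitz constant $1/b$. Outside the exceptional event, $|p(\theta)-p(0)|\le C\lambda^{3/2}/b+n^{-3}$ for all $\theta\in\Theta_n$. Part (iii) follows from the coverage of $\Theta_n$ and the uniform distribution of $p(0)$. ∎

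**REMARKS.** The choice $b=n^{-5/8}$ is negligible on the usual scale $n^{-1/2}$ of the statistic, and it makes the error in (2.8) of order $n^{-1/8}(\log n)^{3/4}$. Discrete and singular $F$ are included. Some randomization is unavoidable in this generality, as a point mass shows.

To remove the randomization for $T$, one must show that its law cannot concentrate near a point. Let $B$ be standard Brownian motion and $W(x)=B(2\min(x,1-x))$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(0,1)$. For $F$ continuous and symmetric about 0 put

$$D_h(x)=n^{1/2}\Delta_h(F^{-1}(x)),\qquad L_n(F)=\inf_h\|W+D_h\|^2.$$

The curve $h\mapsto D_h$ may be very irregular, but it is pointwise nondecreasing. That is enough.

**LEMMA 3.** Let $\Gamma\subset L_2(0,1)$ contain 0 and be totally ordered pointwise. Then $\phi=\inf_{g\in\Gamma}\|W+g\|^2$ satisfies $P\{\phi\in J\}\le C|J|^{9/10}$ for every interval $J$.

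**PROOF.** It suffices to consider bounded open $J$. By separability and Fatou's lemma we may take $\Gamma$ finite. Expand $W=\sum_jw_je_j$, where $e_j(x)=\sqrt2\sin((2j-1)\pi x)$ and the $w_j$ are independent $N(0,\sigma_j^2)$ with $\sigma_j^{-1}=(j-\frac12)\pi$.

Fix all coordinates except $w_j$, and let $\gamma$ be the density of $w_j$. Then $\phi$ is a minimum of finitely many quadratics in $w_j$ with leading coefficient 1. Its derivative has slope 2 and only downward jumps, so $d\phi'\le2\,dw_j$. Let $\chi(t)$ be the length of $J\cap(t,\infty)$. Integration by parts gives

$$\begin{aligned}
\int I(\phi\in J)\,\phi'^2\gamma\,dw_j&=\int\chi(\phi)\gamma\,d\phi'+\int\chi(\phi)\phi'\gamma'\,dw_j\\
&\le|J|\Big\{2+\sigma_j^{-2}\int|w_j\phi'|\,\gamma\,dw_j\Big\}.
\end{aligned}$$

Almost surely $\partial_j\phi=2\langle W+g,e_j\rangle$ for every minimizing $g$. Since $0\in\Gamma$, we have $|\partial_j\phi|\le2\|W\|$. Thus $E[I(\phi\in J)(\partial_j\phi)^2]\le C|J|$ for $j\le19$, and for $\eta>0$,

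$$P\{\phi\in J,\ \max_{j\le19}|\partial_j\phi|>2\eta\}\le C|J|\eta^{-2}.$$

If instead this maximum is at most $2\eta$, some $g\in\Gamma$ has $|w_j+\langle g,e_j\rangle|\le\eta$ for all $j\le19$. Now $|e_j|\le(2j-1)e_1$, and the difference of two members of $\Gamma$ has constant sign. Hence

$$|\langle g-g',e_j\rangle|\le(2j-1)|\langle g-g',e_1\rangle|,\qquad g,g'\in\Gamma.$$

Given $w_1$, each of $w_2,\dots,w_{19}$ is therefore confined to a fixed interval of length at most $C\eta$. This has probability at most $C\eta^{18}$. Take $\eta=|J|^{1/20}$. ∎

**LEMMA 4.** Let $F$ be continuous and symmetric about 0. Let $z_i$ and $G$ be as in Lemma 1(b), and suppose that the nonrandom measure $\tilde G=\frac12(G+R_0G)$ satisfies $\rho(\tilde G,F)\le10\lambda$. Put $\delta_n=n^{-1/6}(\log n)^{3/2}$. Then $W$ can be constructed jointly with the signs so that, with probability at least $1-Cn^{-2}$,

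$$|nT(G)-L_n(F)|\le C\delta_n,\qquad \|W+D_{\hat h}\|^2\le L_n(F)+C\delta_n \tag{2.9}$$

for every $\hat h$ at which $T(G)$ is attained. Moreover,

$$\sup_t|P\{nT(G)\ge t\}-P\{L_n(F)\ge t\}|\le Cn^{-1/7}. \tag{2.10}$$

**PROOF.** We may assume that $n$ is large. By Lemma 1(b), the strong approximation of Komlós, Major, and Tusnády (1975, 1976), and the usual bound on Brownian increments, the following hold with probability at least $1-Cn^{-2}$:

$$\rho(G,F)\le13\lambda,\qquad \max_{j\le n}\Big|n^{-1/2}\sum_{i\le j}\varepsilon_i+B(j/n)\Big|\le Cn^{-1/2}\log n,$$

$$|B(t)-B(s)|\le C\{(|t-s|+n^{-1})\log n\}^{1/2},\qquad 0\le s,t\le1.$$

Work on this event. For a given $h$ we compare

$$s_1=\|S_G(h,\cdot)\|_{2,G},\qquad s_2=\|S_G(h,\cdot)\|_{2,F},\qquad s_3=n^{-1/2}\|W+D_h\|.$$

We have $nS_G(0,y)=-\sum_{i\le j}\varepsilon_i$, where $j$ counts the $z_i\ge|y|$ if $y<0$ and the $z_i>y$ if $y\ge0$. In either case $j/n=2\min(F(y),1-F(y))+O(\lambda)$. Hence

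$$S_G(0,y)=n^{-1/2}W(F(y))+O(\lambda^{3/2}).$$

Also, $S_G(h,y)-S_G(0,y)$ is the signed $G$-mass of an interval whose signed $F$-mass is $\Delta_h(y)$. Apply (2.1), use $n^{-1/2}|W|\le C\lambda$, and take norms in $L_2(F)$. This gives

$$|s_2-s_3|\le C\lambda(s_3+\lambda)^{1/2}. \tag{2.11}$$

To compare $s_1$ and $s_2$, we first bound the total variation of $S_G(h,\cdot)^2$. Split the jumps of $nS_G(h,\cdot)$ into unit steps, taking downward steps first at ties. The result is a lattice path from 0 to 0 with one upward step for each sample point. The atoms of $G$ are at most $(13\lambda)^2$, since $F$ has none. The upward step at a sample point $y$ therefore changes $S_G^2$ by at most $2n^{-1}(|S_G(h,y)|+C\lambda^2)$. Every edge is crossed as often downward as upward, so the total variation is at most $4(s_1+C\lambda^2)$.

Partition the line into $m=\lceil n^{2/3}\rceil$ intervals of $F$-mass $1/m$. By (2.1), their $G$-masses are $m^{-1}\{1+O(\lambda n^{1/3})\}$. On each interval, the $F$-average and the $G$-average of $S_G^2$ differ by at most its oscillation there. Summing gives

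$$|s_1^2-s_2^2|\le C\lambda n^{1/3}s_1^2+Cn^{-2/3}(s_1+\lambda^2). \tag{2.12}$$

By (2.11) and (2.12), if one of $s_1,s_2,s_3$ is $O(\lambda)$, then all three are, and $n|s_1^2-s_3^2|\le C\delta_n$. This is the case at $h=0$, so both infima may be restricted to such $h$. This proves (2.9). Lemma 3 then gives (2.10), because $\delta_n^{9/10}\le Cn^{-1/7}$. ∎

Let $\pi_F(t)=P_F\{T(F_n)\ge t\}$. Thus $\pi_F(T(F_n))$ is the $p$-value one would report if $F$ were completely known.

**THEOREM 2.** Suppose that (S) and (C) hold, $q=2$, and $b=0$. With probability at least $1-Cn^{-2}$, we have $\theta_0\in\Theta_n$ and

$$\sup_{\theta\in\Theta_n}\sup_t|P^*\{T(F_n^\theta)\ge t\}-\pi_F(t)|\le Cn^{-1/7}. \tag{2.13}$$

On this event $|\bar p-\pi_F(T(F_n))|\le Cn^{-1/7}$. Consequently

$$\alpha-Cn^{-1/7}\le P\{\bar p\le\alpha\}\le\alpha.$$

**PROOF.** When $\rho(F_n,F)\le5\lambda$, the ordered $|X_i|$ satisfy the hypothesis of Lemma 4. The $P^*$-law of $nT(F_n^0)$ is then within $Cn^{-1/7}$ of the law of $L_n(F)$ in Kolmogorov distance. Taking expectations gives the same bound for the unconditional law of $nT(F_n)$.

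On the event $E$ in the proof of Theorem 1, Lemma 2 gives $M_2(F_n^0)\le C\lambda$, and hence

$$n|T(F_n^\theta)-T(F_n^0)|\le Cn\lambda^{5/2}\le C\delta_n,\qquad\theta\in\Theta_n.$$

Except with probability $n^{-3}$, we have $P^*(E^c)\le n^{-3}$. Lemma 3 now yields (2.13).

Finally, $\pi_F$ is within $Cn^{-1/7}$ of a continuous function, so its jumps are at most $Cn^{-1/7}$. The law of $\pi_F(T(F_n))$ is therefore within $Cn^{-1/7}$ of the uniform law. This gives the lower bound on the rejection probability, and Theorem 1(i) gives the upper bound. ∎

**REMARKS.** The maximization in (2.4) is needed only for finite-sample validity. If $\hat\theta$ minimizes $\rho(F_n,R_\theta F_n)$, then (2.13) gives $|P\{p(\hat\theta)\le\alpha\}-\alpha|\le Cn^{-1/7}$. The exponent $1/7$ is not claimed to be sharp. Whether Theorem 2 extends to $q\ne2$ is left open.

The following example shows what goes wrong with an ordinary estimate of the center. Write $F^{[\theta]}=\frac12(\tau_\theta F+\tau_{-\theta}F)$.

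**EXAMPLE.** Let $A$ be a finite union of intervals, symmetric about 0, with total length 1. For $|a|\le\frac12$, let $F^{(n)}$ have density proportional to $1+a\cos(n^{1/2}y)$ on $A$. Put $h=un^{-1/2}$ and $\omega=n^{1/2}y$. For bounded $u$, the function $n^{1/2}\Delta_h$ is bounded, and inside $A$, away from its endpoints,

$$n^{1/2}\Delta_h(y)=u+a\sin\omega-a\sin(\omega-u)+o(1).$$

When $y$ is drawn from $F^{(n)}$, the variables $F^{(n)}(y)$ and $\omega$ modulo $2\pi$ are asymptotically independent, and the latter has limiting density $(1+a\cos\omega)/2\pi$. The limiting mean and variance of $n^{1/2}\Delta_h(y)$ are thus

$$\mu_a(u)=u+\tfrac12a^2\sin u,\qquad v_a(u)=a^2(1-\cos u)-\tfrac14a^4\sin^2u.$$

Let $\xi=\int_0^1W$ and $\zeta=\|W\|^2-\xi^2$. For every continuous path,

$$\|W+D_{un^{-1/2}}\|^2\to\zeta+\{\xi+\mu_a(u)\}^2+v_a(u). \tag{2.14}$$

The convergence is uniform for bounded $u$, since the densities are uniformly bounded. Approximate minimizers stay bounded, since $\|D_h\|$ is nondecreasing in $|h|$ on each side of 0 and $|\mu_a(u)|\to\infty$ with $|u|$. Hence $L_n(F^{(n)})\to\Lambda_a$, where $\Lambda_a$ is the minimum over $u$ of the right side of (2.14).

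Now let $2n^{1/2}\theta_n\to u$. Except within $O(n^{-1/2})$ of the endpoints, the density of $(F^{(n)})^{[\theta_n]}$ has the same form, with amplitude $a\cos(n^{1/2}\theta_n)$. The same calculation gives

$$L_n\big((F^{(n)})^{[\theta_n]}\big)\to\Lambda_{a\cos(u/2)}. \tag{2.15}$$

An error in the center thus damps the oscillation and changes the law of the statistic.

The last theorem turns this example into a statement about fixed distributions. Take $q=2$ and $b=0$. The criterion $\|S_{F_n}(2\theta,\cdot)\|_{2,F_n}$ is a step function of $\theta$, with steps between consecutive averages $(X_i+X_j)/2$. Let $\tilde\theta_n$ be the midpoint of the leftmost bounded step on which it is minimal. Let $\tilde p$ be either $p(\tilde\theta_n)$ or the bootstrap $p$-value of $T$ based on $n$ independent draws from $\frac12(F_n+R_{\tilde\theta_n}F_n)$. Let $\mathcal S$ be the complete metric space of continuous distribution functions symmetric about 0, with the sup-norm.

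**THEOREM 3.** For each $\alpha$ there are $\kappa>0$ and a dense $G_\delta$ subset of $\mathcal S$ such that, for i.i.d. sampling from any $F$ in this subset, $nT(F_n)$ does not converge in distribution and

$$\limsup_{n\to\infty}P_F\{\tilde p\le\alpha\}\ge\alpha+\kappa.$$

**PROOF.** We first compare the variables $\Lambda_a$. The map $\mu_a$ is an increasing bijection that fixes each point of $2\pi\mathbb Z$. Put $s=a^2\le\frac14$. Differentiating $v_a(u)$ in $s$ with $\mu_a(u)$ held fixed gives

$$(1-\cos u)\,\frac{1-s-\frac12s\cos u}{1+\frac12s\cos u},$$

which is positive unless $u\in2\pi\mathbb Z$. By the first-order condition, such a $u$ can minimize the right side of (2.14) only if $\xi=-u$. Therefore

$$\Lambda_{a'}<\Lambda_a\quad\text{if }|a'|<|a|\le\tfrac12\text{ and }\xi\notin2\pi\mathbb Z. \tag{2.16}$$

By Lemma 3 and Fatou's lemma, $\Lambda_a$ has no atoms. It equals $\zeta$ plus a continuous function of $(a,\xi)$ lying between 0 and $\xi^2$. The pair $(\zeta,\xi)$ has support $[0,\infty)\times\mathbb R$, because $B$ has full support in $L_2(0,1)$. Hence $\Lambda_a$ has support $[0,\infty)$, and its upper $\alpha$-point $c(a)>0$ is unique and continuous in $a$.

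If $|a'|<|a|$, choosing a small $\xi\ne0$ and then $\zeta$ shows that $\{\Lambda_{a'}<c(a)<\Lambda_a\}$ is a nonempty open subset of the support of $(\zeta,\xi)$. With (2.16), this gives $c(a')<c(a)$.

Now take $a=\frac12$. Let $\bar c(\xi)$ be the largest value of $c(\frac12\cos(u/2))$ over the minimizers $u$ of the right side of (2.14). This function is upper semicontinuous, and $c(0)\le\bar c(\xi)<c(\frac12)$ for $\xi\notin2\pi\mathbb Z$. The set $\{\bar c(\xi)<\Lambda_{1/2}<c(\frac12)\}$ is again open and nonempty in the support. Thus

$$P\{\Lambda_{1/2}>\bar c(\xi)\}=\alpha+2\kappa\quad\text{for some }\kappa>0.$$

Sample from $F^{(n)}$. By Lemmas 1 and 4 and the Borel–Cantelli lemma, the samples can be coupled to a single $W$ so that almost surely, for all large $n$, (2.9) holds with $G=F_n$, and $\rho(F_n,F^{(n)})\le5\lambda$. Then $nT(F_n)\to\Lambda_{1/2}$. Also $2n^{1/2}\tilde\theta_n$ is bounded, and its limit points minimize the right side of (2.14).

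For every $\theta$, the symmetrized empirical distribution of the $X_i-\theta$ is within $5\lambda$ of $(F^{(n)})^{[\theta]}$ in $\rho$. For a bootstrap sample the corresponding bound is $10\lambda$, except with conditional probability $n^{-6}$, and its signs are fair given its absolute values. By (2.10), either resampling law of $nT$ is within $Cn^{-1/7}$ of the law of $L_n((F^{(n)})^{[\theta]})$. By (2.15), $\tilde p<\alpha$ eventually on the event $\{\Lambda_{1/2}>\bar c(\xi)\}$. Fatou's lemma gives

$$\liminf_nP_{F^{(n)}}\{\tilde p\le\alpha\}\ge\alpha+2\kappa. \tag{2.17}$$

The distributions $F^{(n)}$ converge in $\mathcal S$ to the uniform distribution on $A$. By scale invariance, $A$ may have any total length. These uniform distributions are dense in $\mathcal S$: divide a given $F$ into $2m$ quantile cells, and place equally long short intervals symmetrically in the cells.

For fixed $n$, both $T(F_n)$ and $\tilde p$ are constant on the open cells of a finite arrangement of hyperplanes in $\mathbb R^n$. Indeed, $T$ depends only on the ordering of pairwise sums, and $\tilde\theta_n$ is piecewise linear. Hyperplanes have probability zero under (C). Hence $P_F\{\tilde p\le\alpha\}$ and $E_Fe^{-nT(F_n)}$ are continuous on $\mathcal S$. By (2.17),

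$$\{F:P_F\{\tilde p\le\alpha\}>\alpha+\kappa\text{ for some }n\ge N\}$$

is open and dense for every $N$.

By (2.16), we can choose $Ee^{-\Lambda_{1/2}}<\beta_1<\beta_2<Ee^{-\Lambda_0}$. The example with $a=\frac12$ shows that the set of $F$ with $E_Fe^{-nT(F_n)}<\beta_1$ for some $n\ge N$ is open and dense. The example with $a=0$ shows the same for $E_Fe^{-nT(F_n)}>\beta_2$. Intersect these three families of sets and apply Baire's theorem. ∎

**REMARKS.** Taking $A=[-\frac12,\frac12]$ in (2.17) shows that the usual bootstrap is not uniformly valid even over densities between $\frac13$ and 2 on that interval. Category arguments for resampling were studied by Putter and van Zwet (1996).

## 3. Applications

**A) The limit law of $nT(F_n)$.** Suppose that (S) holds and $F$ has a density $f$, and put $g=f\circ F^{-1}$. Then

$$nT(F_n)\xrightarrow{d}\begin{cases}\|W\|^2-\langle W,g\rangle^2/\|g\|^2,&\int f^3<\infty,\\ \|W\|^2,&\int f^3=\infty.\end{cases}$$

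This gives the limit sought in Boos (1986) for every absolutely continuous symmetric $F$.

By the proof of Theorem 2, it suffices to find the limit of $L_n(F)$. Only those $h$ with $\|D_h\|\le2\|W\|$ matter, and they tend to 0. If $\int f^3<\infty$, then $\Delta_h/h\to f$ in $L_3(dy)$, and hence in $L_2(F)$ by Hölder's inequality. This gives the first limit. Otherwise, $\Delta_h/h\to f$ almost everywhere, while Fatou's lemma gives $\|\Delta_h/h\|_{2,F}\to\infty$. The unit vectors $D_h/\|D_h\|$ then tend to 0 almost everywhere, and hence weakly. This gives the second limit.

**B) Power.** Take $q=2$ and $b=0$. Along any sequence of continuous symmetric distributions, Theorem 2 shows that the test (2.4) and the test based on $\pi_F$ disagree with probability $O(n^{-1/7})$. The difference in their powers therefore tends to zero under all contiguous alternatives.

The power tends to one along any sequence of continuous distributions $F$ with $nT(F)\to\infty$. Indeed, Doob's inequality for the partial sums of the signs gives $E^*nT(F_n^\theta)\le4$ for every $\theta$. Hence

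$$\bar p\le n^{-2}+4/\{nT(F_n)\}.$$

The proof of (2.12) does not use symmetry. With probability tending to one, it gives

$$T(F)^{1/2}\le2T(F_n)^{1/2}+2\|F_n-F\|_\infty+Cn^{-2/3},$$

so $nT(F_n)\to\infty$ in probability.

**C) Central symmetry.** Let the observations be i.i.d. in $\mathbb R^d$, with $X-\theta_0$ distributed as $\theta_0-X$. Write $G_v$ for the projection of $G$ on a unit vector $v$, and use

$$M(G)=\inf_{h\in\mathbb R^d}\sup_{v,y}|S_{G_v}(v'h,y)|,\qquad\rho(G,H)=\sup_v\rho(G_v,H_v).$$

Replace the radius $3\lambda$ in (2.4) by $20d^{1/2}\lambda$. Then Theorem 1 holds with $(d\,n^{-1}\log n)^{3/4}$ in place of $\lambda^{3/2}$.

To see this, use the Vapnik–Chervonenkis bound for relative deviations (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). For a class of sets with shatter coefficient $N(2n)$, it gives

$$P\{\sup_A|P_n(A)^{1/2}-P(A)^{1/2}|>t\}\le8N(2n)e^{-nt^2/4}.$$

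Apply it to the sets $\{v'X\in I\}$ and their intersections with $\{\varepsilon=\pm1\}$. Here $N(2n)\le3(2n+1)^{2d+2}$, and $t=10d^{1/2}\lambda$ makes the bound less than $n^{-6}$. Off this event, $\theta_0\in\Theta_n$, and (2.7) holds for all projections and all $\theta\in\Theta_n$ with $r=40d^{1/2}\lambda$. The rest of the proof is unchanged.

**D) Constant treatment effects.** Let $n$ units have arbitrary fixed control responses, with empirical distribution $F$. A uniformly chosen set $A$ of $\beta n$ units is treated, where $0<\beta_0\le\beta\le1-\beta_0$. The hypothesis is that treatment adds the same unknown $\theta_0$ to each response. Ding, Feller, and Miratrix (2016) obtain valid tests by maximizing over a confidence interval. Chung and Olivares (2021) obtain asymptotically exact tests under smoothness conditions.

Let $G_1,G_0$ be the empirical distributions of the treated and control responses, and put

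$$M=\inf_h\sup_y|G_1(y)-G_0(y-h)|,\qquad\Theta_n=\{\theta:\rho(\tau_{-\theta}G_1,G_0)\le6\lambda\beta_0^{-1/2}\}.$$

Define $p(\theta)$ as in (2.3), by subtracting $\theta$ from the treated responses and drawing a new assignment $A'$. Then, for $0<b\le1$, (2.8) holds for every finite population satisfying the hypothesis, with $C$ depending only on $\beta_0$.

For the proof, note that (2.5) is a Chernoff bound, so it also holds for sampling without replacement (Hoeffding 1963, Theorem 4). Intervals cut out at most $n(n+1)/2$ nonempty sets of units. Apply the bound to $A$ and its complement, and then, given $A$, to $A'$ and its complement. This gives $P\{\theta_0\notin\Theta_n\}\le2n^{-6}$. Except with probability $Cn^{-6}$, it also shows that the control responses in each new group have a distribution within $C\lambda$ of $F$ in $\rho$, and that the part contributed by $A$ is within $C\lambda$ of $\beta F$.

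Using $\theta\in\Theta_n$ instead of $\theta_0$ translates these two parts by $k=\theta_0-\theta$, and $\rho(F,\tau_kF)\le C\lambda$. Before this translation, the resampled value of $G_1(y)-G_0(y-h)$ is $\Delta_h(y)+O(\lambda)$. The translation changes it by

$$\beta\{\Delta_h(y-k)-\Delta_h(y)\}+O(\lambda^{3/2}).$$

These are the two estimates used in Lemma 2, so the resampled statistic changes by at most $C\lambda^{3/2}$. Since $p(\theta_0)$ is uniform, (2.8) follows as in Theorem 1.
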